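# Dynamic Hypothesis Selection: Factor 3 in Polylogarithmic Amortized Time from Density Values

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypothesis selection, we use samples from an unknown distribution $P$ to choose a candidate whose total variation distance to $P$ is at most $\alpha\cdot\mathsf{OPT}+\epsilon$, where $\mathsf{OPT}$ is the distance of the best candidate. The optimal factor is $\alpha=3$. Aliakbarpour, Bun and Smith attained it in almost linear time for a fixed set of candidates.

We show that the optimal factor can be maintained while candidates are inserted and deleted. Suppose that a sequence of $N$ updates is fixed in advance, and that we can sample from the current candidates and evaluate their densities. Our algorithm maintains a factor-3 hypothesis, and a factor-3 ranking of all current candidates, in amortized time $\mathrm{poly}(\log N,1/\epsilon)$ per update. It uses $\tilde O(\epsilon^{-4})$ samples for the whole sequence. For any constant factor above 3, the sample size and the update time are both $\tilde O(\epsilon^{-2})$. Under insertions, we also maintain an improper estimate with the optimal factor 2 in polylogarithmic amortized time.

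These bounds need more than the classical access model, which provides density comparisons and Scheffé probabilities. In that model, if deleted candidates cannot be queried, every factor below $(5+\sqrt5)/2\approx3.618$ requires $\Omega(N)$ amortized queries per update for sufficiently small constant $\epsilon$.

## 1 Introduction

Hypothesis selection asks which of $n$ known distributions best describes an unknown distribution $P$. With $O(\log n/\epsilon^2)$ samples, the minimum distance estimate finds a hypothesis within $3\,\mathsf{OPT}+\epsilon$ of $P$ in total variation distance [Yat85, DL01]. If the sample size must be independent of the domain, the factor 3 is optimal for algorithms that output a candidate. The factor 2 is optimal for algorithms that may output any distribution [CDSS14, BKM19, AACS26].

For a long time, the factor 3 cost quadratic time [MS08]. Aliakbarpour, Bun and Smith [ABS24] reduced this to almost linear time. Later work improved the dependence on the error and the confidence [AACS26, Zou26, AAC+26] and reached the factor 2 in near-linear time [KST26, AAC+26].

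All of these algorithms receive the whole class at the start. If one more hypothesis arrives, their guarantee is restored by running them again. Comparing the newcomer with the previous winner is not enough. As [ABS24, Remark 4] points out, selecting among selected hypotheses compounds the loss, and two stages already turn a guarantee of 3 into one of 9. This leads to the following question.

*Can the optimal factor be maintained over a changing class in polylogarithmic time per change?*

We answer this question affirmatively for amortized time and oblivious update sequences, provided that density values are available. In the access model of [DL01, ABS24], applied to the current hypotheses, we prove that the answer is negative. See Table 1.

**Applications.** Collections of candidate models are often built over time. A search procedure proposes new parameters, a cover is refined, or models join and leave a benchmark. Our algorithm keeps a score for each hypothesis, and the lowest score in *any* subset identifies a factor-3 choice for that subset. The subset can be chosen afterwards, for example as all models below a given size.

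**Why one update is hard.** Distances to $P$ cannot be estimated with a domain-independent sample, so hypotheses are judged by testing them against one another. A bad newcomer may be exposed by just one of the older hypotheses. It may also expose many older hypotheses that had looked good. The algorithm must handle both possibilities without comparing the newcomer with everyone.

Table 1: The cost of $N$ updates at constant confidence. Logarithmic factors are omitted.

| Result | $\alpha$ | Time per update | Total samples | Requirement |
|---|---|---|---|---|
| Rerun [Zou26] | 3 | $N\epsilon^{-2}$ | $\epsilon^{-2}$ | Density values |
| Rerun [KST26] | 2 | $N\epsilon^{-2}+\epsilon^{-4}$ | $\epsilon^{-2}$ | Improper |
| Theorem 1 | $3+\gamma$ | $\gamma^{-3}\epsilon^{-2}$, amortized | $\gamma^{-2}\epsilon^{-2}$ | Density values |
| Theorem 1 | 3 | $\epsilon^{-5}$, amortized | $\epsilon^{-4}$ | Density values |
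| Theorem 2 | 2 | $\mathrm{poly}(1/\epsilon)$, amortized | $\epsilon^{-4}$ | Density values, improper, insertions |
| Theorem 3 | $<(5+\sqrt5)/2$ | $\Omega(N)$ is necessary | | Scheffé access |

### 1.1 Problem Setup

The class starts empty and undergoes at most $N$ updates, where $N\ge2$ is known. An update inserts a hypothesis under a new name or deletes one. A hypothesis is *active* from its insertion until its deletion. The sequence is revealed one update at a time. It is *oblivious*, meaning that it does not depend on the samples or on the algorithm's coins.

All distributions have densities with respect to a common measure on a domain $\mathcal X$. The algorithm can draw from $P$ and from any active hypothesis. In addition, it has one of two kinds of access.

1. **Value access.** It can obtain $H(y)$ for any active $H$ and any $y\in\mathcal X$. This is the model of [AACS26, Zou26].
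2. **Scheffé access.** For active $H,H',H''$, it can ask whether $H(y)<H'(y)$, and it can obtain the mass that $H''$ gives to $\{H<H'\}$. This is the model of [DL01, ABS24], with draws from the hypotheses included.

Each query and each elementary operation on real numbers takes unit time. Deleted hypotheses cannot be queried.

**Definition 1.1** (Dynamic learner). An algorithm is an *$(\alpha,\epsilon,\delta)$-dynamic proper learner* if, for every $P$ and every update sequence, the following holds with probability at least $1-\delta$. After each update that leaves the class nonempty, the algorithm names an active $\hat H$ with
$$\|\hat H-P\|_{\rm TV}\le\alpha\cdot\mathsf{OPT}+\epsilon,\qquad \mathsf{OPT}:=\min_{H\text{ active}}\|H-P\|_{\rm TV}.$$
It has *amortized update time* $T$ if, for every $i$, the first $i$ updates take total time at most $iT$.

### 1.2 Main theorems

We give short versions of the results here. The notation $\tilde O$ hides factors polynomial in $\log(N/(\gamma\epsilon\delta))$, and all update sequences are oblivious.

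**Theorem 1.** *With value access, there is a $(3+\gamma,\epsilon,\delta)$-dynamic proper learner that uses $\tilde O(\gamma^{-2}\epsilon^{-2})$ samples in total and has amortized update time $\tilde O(\gamma^{-3}\epsilon^{-2})$. In particular, the factor 3 is attained with $\tilde O(\epsilon^{-4})$ samples and amortized update time $\tilde O(\epsilon^{-5})$.*

**Theorem 2.** *With value access and insertions only, one can maintain a distribution within $2\,\mathsf{OPT}+\epsilon$ of $P$ with probability $1-\delta$. This takes $\tilde O(\epsilon^{-4})$ samples and amortized update time $\mathrm{poly}(\log(N/\delta),1/\epsilon)$.*

**Theorem 3.** *For every $\alpha<(5+\sqrt5)/2$ there is an $\epsilon>0$ such that every $(\alpha,\epsilon,1/3)$-dynamic proper learner with Scheffé access needs $\Omega(N^2)$ queries for $N$ updates, on sufficiently large finite domains.*

The formal statements are Theorems 5, 6 and 7 in Appendices A, B and C. The factors 3 and 2 are optimal because the static problem is a special case. Under Scheffé access, the static factor-3 problem takes almost linear time at constant confidence [ABS24]. Theorem 3 therefore separates the static and dynamic problems within one model.

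Our results do not improve the static bounds. At the exact factors 3 and 2, our sample size exceeds the static optimum by a factor $\tilde O(\epsilon^{-2})$. We leave open whether this gap or the amortization can be removed, and whether the constant in Theorem 3 is sharp.

**Remark 4.** If deleted hypotheses can still be queried, both algorithms can run as though there were no deletions. The proper algorithm then reports the active hypothesis of lowest score. In this case deletions may depend on earlier answers, and Theorem 2 holds under deletions as well.

### 1.3 Other related work

Data structures for hypothesis selection have been studied for a fixed class that is preprocessed before the samples arrive [MS08, AAC+23, AACS26]. The class is also fixed in work on streams of samples [ABS23]. Blum and Hardt [BH15] study leaderboards with adaptive submissions, in a setting where each submission's loss can be estimated on its own. We know of no earlier algorithm that maintains the factor 3 under insertions and deletions in sublinear update time.

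The closest ideas come from improper selection. The algorithms of [BKM19, BBK+21, KST26] find a distribution that is, up to $\epsilon$, at least as close to every candidate as $P$ is. Sorting the candidates by their distance to it handles deletions. It gives no guarantee for a hypothesis inserted later.

We use several known tools.

- We group hypotheses by the logarithmic method of Bentley and Saxe [BS80].
- Correcting a surrogate only when it fails a test, and counting corrections by a potential, follows [TTV09, HR10]. Our update is a hyperbolic form of exponentiated gradient [KW97, GHS20].
- Our committees are a version of approximately stable committees [JMW20]. We find them by Clarkson's reweighting [Cla95], using weighted quantiles and one sample per round as in [KST26].
- The lower bound hides perturbations of $P$ on a large domain, as in [CDSS14, BKM19, AACS26].

## 2 Preliminaries

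**Notation:** We identify a distribution with its density and write $f(S)=\int_Sf$. Let $r(H):=\|H-P\|_{\rm TV}$. For a list $C$ of hypotheses, let $M_C(y):=\max_{H\in C}H(y)$. We take $\gamma,\epsilon,\delta\in(0,1/2]$ and set
$$\lambda:=\ln\frac{N}{\gamma\epsilon\delta}.$$

**High probability:** An event holds *with high probability* if it fails with probability at most $e^{-K\lambda}$, where the constant $K$ can be made as large as needed by increasing the constants in our sample sizes. We use only $e^{O(\lambda)}$ such events, so they hold together with probability at least $1-\delta$.

**Directed distance:** For integrable functions $f,g$, define $\Delta(f,g):=\int(f-g)_+$. It satisfies
$$\Delta(f,h)\le\Delta(f,g)+\Delta(g,h).\tag{1}$$
For probability densities, $\Delta(f,g)=\|f-g\|_{\rm TV}=1-\int\min(f,g)$.

**Blocks:** Number the hypotheses in order of insertion. After $i$ insertions, the binary expansion of $i$ divides $\{1,\dots,i\}$ into consecutive *blocks*, whose lengths are distinct powers of two in decreasing order. Each insertion creates one block, which absorbs some of the youngest blocks. Deletions do not change the blocks. We use three properties.

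- While a block of length $b$ exists, fewer than $b$ hypotheses have been inserted after it.
- The blocks older than a given block stay the same throughout its lifetime.
- The first $i$ insertions create at most $i/b$ blocks of length $b$.

**A static algorithm:** We use one result as a black box. Any constant factor would suffice in place of 4.

**Fact 2.1** ([ABS24, Theorem 3 and Remarks 1 and 7]). *Given a set $B$ of at most $N$ hypotheses, with draws and density comparisons, one can find $A\in B$ such that $r(A)\le4\min_{H\in B}r(H)+\epsilon$ with high probability. This takes $O(\lambda/\epsilon^2)$ samples and time $|B|\,\epsilon^{-2}\,\mathrm{poly}(\lambda)$.*

## 3 Overview of our techniques

We ignore small estimation errors in this section.

### 3.1 Background: scores

Suppose that the active hypotheses have scores satisfying
$$v(H)\le r(H)\qquad\text{and}\qquad\|H-H'\|_{\rm TV}\le v(H)+v(H').\tag{2}$$
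If $v(H)\le v(H')$, then $r(H)\le r(H')+2v(H')\le3r(H')$. So the lowest score gives the factor 3.

The score $W$ of the minimum distance estimate has these properties. It obtains the second one from a separate Scheffé test for each pair. Maintaining it this way costs a linear number of tests per insertion.

### 3.2 The algorithm with $\alpha=3$

**One function certifies many pairs.** For each block we keep a function $Q$, which need not be a distribution. We require
$$\Delta(H,Q)\le r(H)\ \text{ for $H$ in the block},\qquad\Delta(Q,H')\le r(H')\ \text{ for $H'$ in the block or younger}.$$
We raise each score to the corresponding directed distance. By (1), this establishes (2) for every pair whose older member lies in the block.

**Testing and correcting.** The first requirement holds if $P(S)\le Q(S)$ for $S=\{H>Q\}$. The second holds if $Q(S)\le P(S)$ for $S=\{Q>H'\}$. Both conditions can be tested from samples. When a test fails, we raise or lower $Q$ on $S$ and repeat the tests of this block.

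**Why corrections are rare.** Each correction increases a potential that resembles a log-likelihood. A likelihood can grow without bound if new hypotheses keep pushing $Q$ upward. The asymmetry in our requirements prevents this: *hypotheses inserted after the block can only push $Q$ down.* We can therefore fix a ceiling for $Q$ when the block is created. This bounds the number of corrections, whatever is inserted later.

**Keeping the cost low.** The ceiling comes from a small committee, chosen so that each member of the block rarely exceeds the whole committee at a point drawn from $P$. We represent $Q$ on stored draws from $P$ and from the committee, so deleted hypotheses are never needed again. Finally, we apply the corrections to the difference between $Q$ and a constant-factor solution for the block. For relative accuracy $\gamma$, this leaves only $\tilde O(\gamma^{-2})$ corrections.

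### 3.3 The algorithm with $\alpha=2$

Here the functions of different blocks must be combined into one distribution. We set each ceiling far above its committee. Where $Q$ reaches the ceiling, the block's hypotheses have almost no overlap with $P$, so this region can be handed to the younger blocks. The output is a decision list: at each point, it uses the oldest block that is below its ceiling. Older blocks never depend on the functions of younger blocks, which keeps the description short.

### 3.4 The lower bound

Suppose that every old density equals $1+p$ or $1-p$ at each point of some region. Comparisons cannot tell whether a newcomer equals $1$ there or varies inside $(1-p,1+p)$. A bad newcomer uses this room to move away from the best old hypothesis. Only a query involving that particular hypothesis reveals the change, so the algorithm must search the class again for each newcomer.

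## References

- **[AAC+23]** A. Aamand, A. Andoni, J. Y. Chen, P. Indyk, S. Narayanan, S. Silwal. Data structures for density estimation. ICML 2023.
- **[AAC+26]** A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066.
- **[AACS26]** A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal. How fast can you find a good hypothesis? COLT 2026.
- **[ABS23]** M. Aliakbarpour, M. Bun, A. Smith. Hypothesis selection with memory constraints. NeurIPS 2023.
- **[ABS24]** M. Aliakbarpour, M. Bun, A. Smith. Optimal hypothesis selection in (almost) linear time. NeurIPS 2024.
- **[BBK+21]** O. Bousquet, M. Braverman, G. Kol, K. Efremenko, S. Moran. Statistically near-optimal hypothesis selection. FOCS 2021.
- **[BH15]** A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML 2015.
- **[BKM19]** O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT 2019.
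- **[BS80]** J. Bentley, J. Saxe. Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms, 1980.
- **[CDSS14]** S.-O. Chan, I. Diakonikolas, R. Servedio, X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. NeurIPS 2014.
- **[Cla95]** K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
- **[DL01]** L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.
- **[GHS20]** U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. ALT 2020.
- **[HR10]** M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- **[JMW20]** Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. STOC 2020.
- **[KST26]** S. Kale, A. Shaeiri, K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.
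- **[KW97]** J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.
- **[MS08]** S. Mahalanabis, D. Štefankovič. Density estimation in linear time. COLT 2008.
- **[TTV09]** L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
- **[Yat85]** Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist., 1985.
- **[Zou26]** L.-Y. Zou. Hypothesis selection via weighted medians. arXiv:2610.20375.

## A Dynamic algorithm with $\alpha=3$

**Theorem 5.** *Assume value access and an oblivious sequence of at most $N$ updates. Algorithm 1, run with $\gamma$ and $\epsilon$ divided by a suitable constant, has the following guarantee with probability at least $1-\delta$. After every update, all active $H,H'$ with $v(H)\le v(H')$ satisfy*
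$$r(H)\le(3+\gamma)\,r(H')+\epsilon.$$
*It uses $O\big(\gamma^{-2}\epsilon^{-2}\lambda\log^3(\lambda/\epsilon)\big)$ samples from $P$, and its amortized update time is $\gamma^{-3}\epsilon^{-2}\,\mathrm{poly}(\lambda)$.*

Since $r(H')\le1$, setting both parameters to $\epsilon/2$ gives the factor 3 in Theorem 1.

The algorithm uses two subroutines, which we analyze in Sections A.1 and A.2.

**Lemma A.1** (Committee). *Given a nonempty set $B$ of at most $N$ hypotheses, one can find a list $C$ of $\Theta(\lambda/\epsilon)$ members of $B$, with repetitions allowed, such that with high probability*
$$P(H>M_C)\le\epsilon\quad\text{for every }H\in B.$$
*The length of $C$ does not depend on $B$. The procedure uses $O(\lambda/\epsilon)$ samples and time $O(|B|\lambda^2/\epsilon)$.*

The second subroutine is a data structure that we call a *calibrator*. Its inputs are $\gamma$, $\epsilon$, a list $C$ of $\Theta(\lambda/\epsilon)$ hypotheses, an anchor $A\in C\cup\{0\}$, and a height $\kappa\in[1,1/\epsilon]$. It works in epochs. In each epoch it holds an integrable function $Q$ and a set $Z$, on which $Q$ has reached its ceiling. It accepts three kinds of requests:

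- an *upward test* on a set $S$ disjoint from $Z$, whose *discrepancy* is $P(S)-Q(S)$;
- a *downward test* on a set $S\subseteq\{Q>0\}$, whose *discrepancy* is $Q(S)-P(S)$;
- an estimate of $\int\phi\,Q$ for a function $\phi$ with $|\phi|\le1$.

A test passes or fails. A failure changes $Q$ and $Z$ and starts a new epoch.

A client of the calibrator is *admissible* if two conditions hold once we fix some randomness that is independent of the calibrator's samples. First, the inputs are fixed and each request is determined by the earlier answers. Second, the requests of each epoch belong to a family of size $O(N^2)$ that is determined when the epoch starts.

**Lemma A.2** (Calibrator). *There is a calibrator with the following properties, where*
$$k=O\big(\gamma^{-2}\log^3(\lambda/\epsilon)\big),\qquad m=O\big(\kappa\gamma^{-1}\epsilon^{-2}\lambda^2\log(\lambda/\epsilon)\big).$$

1. *We have $Q\ge\kappa M_C$ on $Z$. If $A=0$, then $0\le Q\le\kappa\sum_{H\in C}H$ everywhere.*
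2. *For an admissible client, the following holds with high probability. At most $k$ tests fail. Each epoch has a tolerance $u$ with*
$$\epsilon\le u\le2\epsilon+\gamma\|P-A\|_1,$$
*and the calibrator reports some $\hat u\in[u/2,2u]$. Every passing test has discrepancy at most $13u$, and every integral is estimated within $u$.*
3. *The calibrator uses $O(k\lambda/\epsilon^2)$ samples from $P$. At initialization it draws $O(km)$ points and evaluates $C$ on them. It never queries $C$ again. A request is evaluated at $O(m)$ stored points, and a failed test at $O(km)$ stored points. The values of $Q$ and $1_Z$ are available at every stored point.*
4. *At any point $y$, the values $Q(y)$ and $1_Z(y)$ can be computed in time $O(|C|+k)$ from the values of $C$ at $y$ and the list of failed tests whose sets contain $y$.*

To *offer* a number $a$ to $H$ means to set $v(H)\leftarrow\max(v(H),a)$. The active hypotheses are stored in a balanced search tree ordered by score.

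---

**Algorithm 1** Dynamic proper selection

**Insert$(H)$:**

1. Set $v(H)\leftarrow0$. For each active $H'$ among the previous $2k$ insertions, let $S=\{H>H'\}$. Estimate $H(S)-P(S)$ and $P(S)-H'(S)$ within $\epsilon$. Subtract $\epsilon$ from each estimate, and offer the results to $H$ and $H'$ respectively.
2. Update the blocks, discarding the calibrators of absorbed blocks. If the new block has length at least $k$, let $B$ be its active members. Find $A\in B$ by Fact 2.1 and $C$ by Lemma A.1, and append $A$ to $C$. Give the block a calibrator with these inputs and $\kappa=1$.
3. For each block with a calibrator, the following tests are required:
   - (a) the upward test on $\{F>Q\}\setminus Z$, for each active $F$ in the block;
   - (b) the downward test on $\{Q>F\}$, for each active $F$ in the block or younger.

   While some required test has not passed in the current epoch, run the first such test in a fixed order. If it passes, estimate $\Delta(F,Q)$ in case (a) or $\Delta(Q,F)$ in case (b). Offer this estimate minus $30\hat u$ to $F$.
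4. Report an active hypothesis of lowest score.

**Delete$(H)$:** Remove $H$ from the tree and report an active hypothesis of lowest score.

---

If any calibrator has more than $k$ failures, the algorithm stops testing and answers arbitrarily. Thus its resource bounds always hold.

Step 1, Fact 2.1, Lemma A.1 and the calibrators use four independent collections of samples from $P$. Each collection is reused by every invocation of its procedure. All coins and all draws from hypotheses are fresh.

Each estimate in Step 3 is a single integral request. Indeed, $\phi=(1-F/Q)1_{\{Q>F\}}$ takes values in $[0,1]$, and
$$\Delta(Q,F)=\int\phi\,Q,\qquad\Delta(F,Q)=1-\int(1-\phi)\,Q.$$

*Proof of Theorem 5.* We first justify the reuse of samples. We then prove approximate versions of the two inequalities in (2), and finally bound the cost.

**All subroutines succeed.** The pairs in Step 1 and the sets $B$ in Step 2 are determined by the update sequence. Hence Fact 2.1, Lemma A.1 and Hoeffding's inequality apply to each invocation.

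Fix a block and condition on its $A$ and $C$, which are independent of its calibrator's samples. Its requests depend only on the update sequence and on its own earlier answers. In particular, they do not depend on the scores or on other calibrators. Given $Q$ and $Z$, there are $O(N)$ possible requests. So the client is admissible.

A union bound over the blocks does not need independence between them. We assume from now on that all these guarantees hold.

**Scores are lower bounds.** Every offer in Step 1 is at most the distance of its recipient to $P$. If the downward test on $S=\{Q>F\}$ passes, then
$$\Delta(Q,F)=(Q-P)(S)+(P-F)(S)\le13u+r(F).$$
Suppose that the upward test on $S=\{F>Q\}\setminus Z$ passes, and let $S'=\{F>Q\}\cap Z$. On $S'$ we have $F>Q\ge M_C\ge0$. Thus $P(S')\le\epsilon$ and $Q(S')\ge0$, and
$$\Delta(F,Q)=(F-P)(S\cup S')+(P-Q)(S)+(P-Q)(S')\le r(F)+14u.$$
The estimation error is at most $u$, and $30\hat u\ge15u$. So every offer to $F$ is at most $r(F)$, and at all times
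$$v(F)\le r(F).\tag{3}$$
Also, $30\hat u\le60u$. After an offer, the corresponding directed distance is therefore at most $v(F)+61u$. This remains true for the rest of the epoch, because scores never decrease.

**Every pair is certified.** Consider active $H_1,H_2$ after an update, with $H_1$ the older. Let $b$ be the length of the block that contains $H_1$. Then $H_2$ was inserted fewer than $2b$ insertions after $H_1$.

If $b<k$, the two were compared in Step 1. The two quantities estimated there sum to their distance, so
$$\|H_1-H_2\|_{\rm TV}\le v(H_1)+v(H_2)+4\epsilon.$$
If $b\ge k$, test (a) for $H_1$ and test (b) for $H_2$ have passed in the current epoch of this block. By (1),
$$\|H_1-H_2\|_{\rm TV}\le\Delta(H_1,Q)+\Delta(Q,H_2)\le v(H_1)+v(H_2)+122u.$$
Since $H_1$ was active when the block was created, $\|P-A\|_1=2r(A)\le8r(H_1)+2\epsilon$. Hence $u\le3\epsilon+8\gamma\,r(H_1)$. In both cases, for an absolute constant $K_0$,
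$$\|H_1-H_2\|_{\rm TV}\le v(H_1)+v(H_2)+K_0\big(\epsilon+\gamma\max\{r(H_1),r(H_2)\}\big).\tag{4}$$

**Accuracy.** Let $v(H)\le v(H')$. There is nothing to prove if $r(H)\le r(H')$. Otherwise, (3) and (4) give
$$r(H)\le r(H')+\|H-H'\|_{\rm TV}\le3r(H')+K_0\epsilon+K_0\gamma\,r(H).$$
Rearranging, and dividing $\gamma$ and $\epsilon$ by a large enough constant, gives the claim.

**Samples and running time.** The calibrators' collection is the largest of the four, with $O(k\lambda/\epsilon^2)$ samples. Step 1 takes time $O(k\lambda/\epsilon^2)$, and a deletion takes time $O(\log N)$.

Consider a block of length $b\ge k$ over its whole lifetime.

- Finding $A$ and $C$ takes time $b\,\epsilon^{-2}\,\mathrm{poly}(\lambda)$.
- Initialization takes time $O(bkm)$, since $C$ has at most $b$ distinct members.
- Each of the at most $k+1$ epochs has at most $3b$ tests. These tests, with their estimates and offers, take time $O(bkm)$.
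- The failures take additional time $O(k^2m)=O(bkm)$.

Summing over the $O(\log N)$ block lengths gives amortized time
$$O(km\log N)+\epsilon^{-2}\,\mathrm{poly}(\lambda)=\gamma^{-3}\epsilon^{-2}\,\mathrm{poly}(\lambda).$$
Finally, only active hypotheses are queried. The members of $C$ are active at initialization, and each later request involves only stored values and one active $F$. ∎

### A.1 Finding a committee

*Proof of Lemma A.1.* Let $\beta=\epsilon/7$. For a probability vector $w$ on $B$, define the upper quantile
$$q_w(y):=\max\big\{a:\ w\{H:H(y)\ge a\}\ge\beta\big\}.$$
The hypotheses strictly above $q_w(y)$ have total weight less than $\beta$.

Start with unit weights and run $T=\Theta(\lambda/\epsilon)$ rounds. In round $t$, let $w_t$ be the normalized weights. Take a new sample $X_t\sim P$, and double the weight of every $H$ with $H(X_t)>q_{w_t}(X_t)$. At the end, form $C$ from $c=\Theta(\lambda/\epsilon)$ independent draws from $\bar w=\frac1T\sum_tw_t$. Each round sorts $|B|$ values, which gives the time bound.

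**Each hypothesis is rarely above the quantiles.** Fix $H$. Let $n_H$ be the number of times its weight doubles, and let $p_t=P(H>q_{w_t})$. The total weight grows by a factor of at most $1+\beta$ per round, so $2^{n_H}\le Ne^{\beta T}$.

Given the past, round $t$ doubles the weight of $H$ with probability $p_t$. Since $1-p_t/2\le e^{-p_t/2}$, iterated conditioning gives
$$\mathbf E\Big[2^{-n_H}\exp\Big(\tfrac12\sum_tp_t\Big)\Big]\le1.$$
By Markov's inequality, with high probability
$$\sum_tp_t\le2\ln N+2\beta T+O(\lambda)\le3\beta T.$$
Let $q(y)$ be a median of $q_{w_1}(y),\dots,q_{w_T}(y)$. If $H(y)>q(y)$, then $H(y)$ exceeds at least half of these values. Hence $P(H>q)\le6\beta$.

**The committee reaches the median.** At every $y$, at least half of the rounds have $q_{w_t}(y)\ge q(y)$. So $\bar w\{H:H(y)\ge q(y)\}\ge\beta/2$. Over the choice of $C$, the expectation of $P(M_C<q)$ is therefore at most $e^{-c\beta/2}$. By Markov's inequality, $P(M_C<q)\le\beta$ with high probability.

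Together these give $P(H>M_C)\le7\beta=\epsilon$. A union bound over $H$ finishes the proof. ∎

### A.2 The calibrator

*Proof of Lemma A.2.* Let $c=|C|$, and define
$$G=\frac1c\sum_{H\in C}H,\qquad\Lambda=\operatorname{arcsinh}\frac{\kappa c}{\epsilon},\qquad\eta=\frac{\Lambda}{\lceil\Lambda^2/\gamma\rceil},\qquad k=\Big\lceil\frac{2}{\eta^{2}}\ln\frac2\epsilon\Big\rceil.$$
Then $1\le\Lambda=O(\log(\lambda/\epsilon))$ and $\gamma/(2\Lambda)\le\eta\le\gamma/\Lambda$.

**The state.** The calibrator keeps a function $\theta:\mathcal X\to\eta\mathbb Z\cap[-\Lambda,\Lambda]$, initially zero. It sets
$$Q=A+\epsilon G\sinh\theta,\qquad Z=\{\theta=\Lambda\}.$$
A failed upward test adds $\eta1_S$ to $\theta$. A failed downward test subtracts $\eta1_S$.

These steps keep $\theta$ in range. Upward tests avoid $Z$, and where $\theta=-\Lambda$ we have $Q=A-\kappa cG\le0$, so downward tests avoid those points. On $Z$ we have $Q\ge\kappa cG\ge\kappa M_C$. If $A=0$, then $Q>0$ implies $\theta>0$, so $\theta$ stays nonnegative. This proves parts 1 and 4.

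**The tests.** In epoch $t=0,1,\dots$, write $\theta_t$ for the state and put
$$\sigma_t=\epsilon(1+\eta^2)^t,\qquad\mu_t=\int\epsilon G\cosh\theta_t,\qquad u_t=\sigma_t+\eta\mu_t.$$
The tolerance of this epoch is $u_t$, which is at least $\epsilon$.

At initialization, prepare an independent batch for each $t\le k$. A batch contains $O(\lambda/\epsilon^2)$ samples from $P$, the same number from $A$ if $A\ne0$, and
$$m=\Theta\Big(\frac{\lambda\kappa c}{\eta\epsilon}\Big)$$
draws from $G$. Store $A$, $G$ and $\theta$ at all these points, and update the stored values of $\theta$ after each failure.

In epoch $t$, use empirical means over batch $t$ to estimate $P(S)$ and
$$\int\phi\,Q=\int\phi\,A+\mathbf E_G[\phi\,\epsilon\sinh\theta_t],\qquad\mu_t=\mathbf E_G[\epsilon\cosh\theta_t].$$
Set $\hat u_t=\sigma_t+\eta\hat\mu_t$. A test fails exactly when its estimated discrepancy exceeds $6\hat u_t$. This description proves part 3.

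**Accuracy of the estimates.** For an admissible client, $\theta_t$ and the family of possible requests in epoch $t$ are independent of batch $t$. Condition on them. By Hoeffding's inequality, the means under $P$ and $A$ have error at most $\epsilon/4$ with high probability.

Each summand under $G$ is at most $\epsilon\cosh\theta_t\le2\kappa c$ in absolute value. Its second moment is therefore at most $2\kappa c\,\mu_t\le2\kappa c\,u_t/\eta$. By Bernstein's inequality, an error above $u_t/4$ has probability at most
$$2\exp\Big(-\Omega\Big(\frac{m\eta u_t}{\kappa c}\Big)\Big).$$
Since $u_t\ge\epsilon$, our choice of $m$ rules out such an error with high probability.

Take a union bound over all requests and epochs. Then every integral and every discrepancy is estimated within $u_t$, and $\hat u_t\in[u_t/2,2u_t]$. A passing test has discrepancy at most $13u_t$. A failing test has discrepancy at least $2u_t$.

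**The potential.** Define
$$\Phi_t=\int\theta_t\,(P-A)-\mu_t,\qquad\text{so that }\Phi_0=-\epsilon.$$
For $|x|\le1$ and every real $a$,
$$\cosh(a+x)-\cosh a-x\sinh a\le(e^{|x|}-1-|x|)\cosh a\le x^2\cosh a.$$
Suppose that epoch $t$ ends with a failure on $S$. Let $\zeta=1$ for an upward test and $\zeta=-1$ for a downward test. Applying the inequality on $S$ with $x=\zeta\eta$ gives
$$\Phi_{t+1}-\Phi_t\ge\eta\zeta\big(P(S)-Q(S)\big)-\eta^2\mu_t\ge2\eta u_t-\eta^2\mu_t\ge\eta\sigma_t.$$
Summing the geometric series, after $t$ failures we have
$$-\epsilon+\frac{\sigma_t-\epsilon}{\eta}\ \le\ \Phi_t\ \le\ \Lambda\|P-A\|_1-\mu_t.$$
The upper bound uses $|\theta_t|\le\Lambda$. Multiplying by $\eta$ and using $\eta\Lambda\le\gamma$ yields
$$u_t=\sigma_t+\eta\mu_t\le2\epsilon+\gamma\|P-A\|_1.$$
The right side is at most 2. So $\epsilon(1+\eta^2)^t\le2$, which implies $t\le k$. This proves part 2. ∎

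## B Incremental algorithm with $\alpha=2$

In this section we take $\gamma=\epsilon$ in the definition of $\lambda$.

**Theorem 6.** *Assume value access and an oblivious sequence of at most $N$ insertions. With probability at least $1-\delta$, after every insertion, the distribution $\hat Q$ maintained by Algorithm 2 satisfies*
$$\|\hat Q-H\|_{\rm TV}\le r(H)+\epsilon\quad\text{for every inserted }H.$$
*Consequently, $\|\hat Q-P\|_{\rm TV}\le2\,\mathsf{OPT}+\epsilon$. The algorithm uses $\epsilon^{-4}\,\mathrm{poly}(\lambda)$ samples and has amortized update time $\mathrm{poly}(\lambda/\epsilon)$. The density of $\hat Q$ can be evaluated up to its normalizing constant in time $\mathrm{poly}(\lambda/\epsilon)$, and a draw from $\hat Q$ takes expected time $\mathrm{poly}(\lambda/\epsilon)$.*

Let $\epsilon'=\epsilon/(K_1\log_2(2N))$ for a large constant $K_1$. Number the current blocks $1,\dots,L$ from oldest to youngest. Each block $j$ has a committee $C_j$ and a calibrator with state $(Q_j,Z_j)$. Define
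$$V_0=\mathcal X,\qquad V_j=V_{j-1}\cap Z_j,\qquad U_j=V_{j-1}\setminus Z_j.$$
The sets $U_1,\dots,U_j,V_j$ partition $\mathcal X$ for every $j$. Let $H_1$ be the first hypothesis inserted.

---

**Algorithm 2** Incremental improper selection

**Insert$(H)$:**

1. Update the blocks. Apply Lemma A.1 with accuracy $\epsilon'$ to the new block. Give it a calibrator with $A=0$, $\kappa=1/\epsilon'$, and both accuracy parameters equal to $\epsilon'$.
2. For $j=1,\dots,L$, run the following tests of calibrator $j$ in a fixed order, until all have passed for its current state and the current $V_{j-1}$:
   - (a) the upward test on $U_j$;
   - (b) the downward tests on $\{Q_j>0\}$ and $U_j\cap\{Q_j>0\}$;
   - (c) the downward test on $U_j\cap\{Q_j>F\}$, for each $F$ in block $j$ or younger.

   A test that has passed is repeated only after a failure in this calibrator or an older one.
3. Let $\hat Q$ be the normalization of $Q:=\epsilon'H_1+\sum_jQ_j1_{U_j}$.

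---

The committees use one collection of samples from $P$. The calibrators use a further independent collection for each block length. If a calibrator exceeds $k$ failures, the algorithm outputs $H_1$ from then on.

*Proof of Theorem 6.*

**All subroutines succeed.** Fix a block. The older blocks are strictly longer, and their runs do not depend on its calibrator or on the samples reserved for its length. Condition on those runs and on its committee. The region $V_{j-1}$ that it receives is then fixed for each of the at most $N$ insertions. Given its state, there are $O(N^2)$ possible tests. So it is an admissible client.

By a union bound, we may assume that all committees and calibrators succeed. Since $\|P-A\|_1=1$, each tolerance is at most $3\epsilon'$. Every passing test thus has discrepancy at most $\xi:=39\epsilon'\le1$.

**Mass.** Each $Q_j$ is nonnegative. Tests (a) and (b) give
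$$|Q_j(U_j)-P(U_j)|\le\xi,\qquad Q_j(\mathcal X)\le1+\xi\le2.\tag{5}$$
Hence $\epsilon'\le Q(\mathcal X)\le1+\epsilon'+L\xi$.

**Overlap with a hypothesis.** Let $H$ belong to block $\ell$. For $j\le\ell$, test (c) has passed on $S=U_j\cap\{Q_j>H\}$. Therefore
$$\int_{U_j}(Q_j-H)_+\le(P-H)(S)+\xi\le\int_{U_j}(P-H)_++\xi.$$
Subtracting this from $Q_j(U_j)$ and using (5), we get
$$\int_{U_j}\min(Q_j,H)\ge\int_{U_j}\min(P,H)-2\xi.\tag{6}$$
The remaining region $V_\ell$ lies in $Z_\ell$, where $M_{C_\ell}\le\epsilon'Q_\ell$. By the committee guarantee and (5),
$$\int_{V_\ell}\min(P,H)\le P(H>M_{C_\ell})+\int_{Z_\ell}M_{C_\ell}\le3\epsilon'.\tag{7}$$
Summing (6) over $j\le\ell$ and using (7) gives
$$\int\min(Q,H)\ge\int\min(P,H)-2L\xi-3\epsilon'=1-r(H)-2L\xi-3\epsilon'.$$
Pointwise, $\hat Q\ge Q/(1+\epsilon'+L\xi)$. It follows that
$$\|\hat Q-H\|_{\rm TV}\le r(H)+3L\xi+4\epsilon'\le r(H)+\epsilon,$$
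for large enough $K_1$. The triangle inequality through a best hypothesis gives the factor 2, as in [BKM19].

**Evaluation and sampling.** The set of a failed test is determined by at most one hypothesis and by the states, at that moment, of its own calibrator and the older ones. Those older calibrators exist for as long as it does. To evaluate all current states at a point, we can therefore replay the failures of the current calibrators in chronological order, using part 4 of Lemma A.2. There are at most $Lk$ such failures, so this takes time $\mathrm{poly}(\lambda/\epsilon)$.

Moreover,
$$Q\le\epsilon'H_1+\kappa\sum_j\sum_{H\in C_j}H.$$
The right side has mass $\mathrm{poly}(\lambda/\epsilon)$, while $Q$ has mass at least $\epsilon'$. Rejection sampling gives exact draws from $\hat Q$ in the stated expected time.

**Samples and running time.** There are $O(\log N)$ collections, each of size $O(k\lambda/\epsilon'^2)=\epsilon^{-4}\,\mathrm{poly}(\lambda)$.

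A failure in a block of length $b$ causes $O(b)$ tests to be repeated, because the lengths of the younger blocks sum to less than $b$. So a block accounts for $O(bk)$ tests during its lifetime, including its own first-time tests. Each test and each initialization takes time $\mathrm{poly}(\lambda/\epsilon)$, using replay to evaluate the regions. Finding the committee takes time $b\cdot\mathrm{poly}(\lambda/\epsilon)$. Summing over the blocks proves the amortized bound. ∎

## C Lower bound under Scheffé access

**Theorem 7.** *For every $\alpha<(5+\sqrt5)/2$ there is an $\epsilon>0$ with the following property. Suppose that an $(\alpha,\epsilon,1/3)$-dynamic proper learner with Scheffé access makes at most $q$ queries on every sequence of $3n$ updates, over every finite domain. Then $q\ge n^2/9$.*

*Proof.* We may assume that $\alpha\ge1$. Let $\rho=(\sqrt5-1)/2$, so that
$$\alpha_0:=\frac{5+\sqrt5}{2}=3+\rho=2+\frac1\rho.$$
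Choose $p\le1/2$ such that $1/p$ is an integer and $\alpha<\alpha_0-5p$. Set $\epsilon=(\alpha_0-5p-\alpha)\rho p/8$.

**The distributions.** A *label* is a tuple
$$(a,\chi_1,\dots,\chi_n,\psi,i)\in\{0,1\}\times\{\pm1\}^{n+1}\times\{1,\dots,1/p\}.$$
The domain contains $D$ points of each label. The labels are assigned to the points uniformly at random and are not shown to the learner.

Put $z=1-1/p$ if $i=1$, and $z=1$ otherwise. Under a uniform label,
$$\mathbf Ez=0,\qquad\mathbf E|z-1|=1,\qquad\mathbf E|z|=2-2p,\qquad\mathbf E|z+1-p|=3-5p+2p^2.$$
Define the following densities relative to the uniform distribution, for $j=1,\dots,n$:
$$\begin{aligned}
H_j&=1+pa\chi_j,\\
F&=1+p(1-a)\rho\psi,&\qquad F_j&=F-p(1-p)a\chi_j,\\
P_0&=1+p(1-a)\rho\psi z,&\qquad P_j&=1+pa\chi_jz.
\end{aligned}$$
Each has mean one and takes values in $[0,2]$. In units of $p/4$, their distances are
$$\begin{aligned}
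\|F-P_0\|_{\rm TV}&=\rho,&\qquad\|H_j-P_0\|_{\rm TV}&=1+2\rho(1-p)=\rho(\alpha_0-2p),\\
\|H_j-P_j\|_{\rm TV}&=1,&\qquad\|F_j-P_j\|_{\rm TV}&\ge\rho+3-5p=\alpha_0-5p.
\end{aligned}\tag{8}$$

**Two experiments.** Choose $J$ and $T$ independently and uniformly from $\{1,\dots,n\}$. Both experiments first insert $H_1,\dots,H_n$. They then run $n$ rounds, each of which inserts a newcomer and deletes it.

- In the first experiment, $P=P_0$ and every newcomer has density $F$.
- In the second, $P=P_J$. The newcomer in round $T$ has density $F_J$, and all the others have density $F$.

Consider the answer after the insertion in round $T$. By (8) and the choice of $\epsilon$, the newcomer is the only correct answer in the first experiment and is an incorrect answer in the second. So the probabilities of reporting it differ by at least $1/3$.

**Passing to independent labels.** The learner encounters at most $q$ points. Condition on their labels. A new draw hits one of these points with probability $O(q/D)$. Otherwise it is a uniformly random unseen point, and the law of its label is within $O(q/D)$ of the label law of the sampled distribution. Likewise, a new point named by the learner has a label within $O(q/D)$ of uniform.

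Thus, at a total variation cost of $O(q^2/D)$, we may assume that every draw returns a uniformly random unseen point and that labels are generated independently with these laws.

**Coupling the experiments.** We use four observations.

1. No hypothesis depends on the coordinate $i$, so no query reveals it. Since $\mathbf Ez=0$, the other coordinates are uniform under both $P_0$ and $P_J$.
2. Comparing $F_J$ with any $H_j$ gives the same result as comparing $F$ with $H_j$. Where $a=0$, we have $F_J=F$. Where $a=1$, both lie strictly between the two possible values $1-p$ and $1+p$ of $H_j$. So the two experiments have the same Scheffé sets.
3. A Scheffé set whose defining pair excludes $H_J$ does not depend on $\chi_J$. It therefore has the same mass under $F$ and $F_J$.
4. Labels drawn from $F$ and $F_J$ have the same law apart from the coordinate $\chi_J$. That coordinate affects only comparisons involving $H_J$.

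We can therefore couple the runs so that they agree up to and including the answer in round $T$, unless the learner makes a query involving $H_J$ while processing that insertion.

In the first experiment, the run is independent of $(J,T)$. Each query involves at most three hypotheses. So there are at most $3q$ pairs $(j,t)$ such that a query in round $t$ involves $H_j$. The coupling therefore fails with probability at most $3q/n^2$, and
$$\frac13\le\frac{3q}{n^2}+O\Big(\frac{q^2}{D}\Big).$$
Letting $D\to\infty$ gives $q\ge n^2/9$. ∎
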